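# 1 A One-Step Proof of the Training/Test Error Gap Bound

Claude

*Autonomous unpublished manuscript*

We give a shorter proof of Ben-David's relative error bound for domain adaptation. The usual argument estimates the error of a predictor in each domain through a triangle inequality, and then links the two estimates. We subtract the two distributions first and make a single substitution of labels. This yields the full two-sided theorem by one inequality, with no auxiliary lemma and no optimal hypothesis. The same step applies to every bounded loss, and it shows that probability mass shared by the two domains need not be charged to the bound.

---

## 1.1 Introduction

A predictor is trained on one distribution and tested on another. How far apart can its two errors be? The main theorem of Ben-David [1, Theorem 1.7] bounds the gap by the sum of two parameters: a distance between the unlabeled distributions, and the least combined error that the hypothesis class can achieve on the two tasks.

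We prove that theorem by viewing the gap as a measure of how well the question "does $h$ disagree with the label?" tells the two domains apart. If another hypothesis $g$ supplies the labels, the question becomes "does $h$ disagree with $g$?", and questions of this kind define the unlabeled distance. The answer changes only where $g$ errs.

The known proofs are already short, so the saving is small in absolute terms. Section 1.3 displays the simplest ones we know, so that the reader can compare. Section 1.4 contains our proof, which depends only on the definitions of Section 1.2. Section 1.5 records what else the same step gives.

---

## 1.2 Framework and Notation

Let $(\mathcal X,\mathcal B)$ be a measurable space. A *task* is a probability distribution $P$ over labeled points $(x,\ell)\in\mathcal X\times\{0,1\}$. The error of a measurable predictor $h:\mathcal X\to\{0,1\}$ is

$$Er^P(h)=P\{(x,\ell):h(x)\ne\ell\}.$$

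We fix a training task $P_{tr}$ and a target task $P_{te}$, with marginals $D_{tr}$ and $D_{te}$ on $\mathcal X$. Labels may be random, and the two tasks need not be related. We write $\mathbf 1[\cdot]$ for an indicator and $h\Delta g$ for the set $\{x:h(x)\ne g(x)\}$.

Let $H$ be a nonempty class of measurable predictors. The two parameters are those of [1]. The first is an instance of the distance of Kifer, Ben-David and Gehrke [2].

**Definition 1.1** *The unlabeled distance between the tasks is*

$$d_{\Delta(H)}(D_{tr},D_{te})=2\sup_{h,g\in H}\big|D_{te}(h\Delta g)-D_{tr}(h\Delta g)\big|.$$

**Definition 1.2** *The best combined error is*

$$\lambda_{H,P_{tr},P_{te}}=\inf_{g\in H}\big(Er^{P_{te}}(g)+Er^{P_{tr}}(g)\big).$$

We sometimes abbreviate these to $d$ and $\lambda$.

---

## 1.3 A Short Taxonomy of Earlier Proofs

The idea of comparing $h$ with a hypothesis $g$ that is good for both tasks is due to Ben-David, Blitzer, Crammer and Pereira [3], and we retain it. The arguments closest to ours are of three kinds.

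**Chains of triangle inequalities** The proof in [1], and in [4, 5], can be condensed to

$$
\begin{aligned}
Er^{P_{te}}(h)&\le Er^{P_{te}}(g)+D_{te}(h\Delta g)\\
&\le Er^{P_{te}}(g)+D_{tr}(h\Delta g)+\tfrac12 d\\
&\le Er^{P_{te}}(g)+Er^{P_{tr}}(g)+Er^{P_{tr}}(h)+\tfrac12 d.
\end{aligned}
$$

One first checks that classification error obeys the triangle inequality. One then applies it in each domain, and exchanges the domains to get the other sign. The exchange can be avoided by proving $|Er^P(h)-D(h\Delta g)|\le Er^P(g)$ for each task $P$ with marginal $D$, and splitting the gap into three terms.

Mansour, Mohri and Rostamizadeh [6] use such chains for symmetric losses that obey the triangle inequality. The chain also remains the route in recent work, for example the exposition of Zhao [7, §21.3] and the multiaccuracy refinement of Stavropoulos [8, §3.1].

**Replacement of labels** Cortes, Mohri and Muñoz Medina [9] and Awasthi, Cortes and Mohri [10, §5.3] pass from labeled to unlabeled discrepancies by replacing labels with the values of a reference hypothesis, for Lipschitz or squared losses. This is the closest precedent for our substitution, which we do not claim as a new device. The principle that two experiments which agree outside a bad event differ by at most its probability is also familiar in cryptography, as Shoup's Difference Lemma [11].

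**Subtraction before estimation** Germain, Habrard, Laviolette and Morvant [12] subtract exact decompositions of the two risks of a Gibbs classifier. They obtain a different, PAC-Bayesian, bound whose label term vanishes when the tasks coincide.

Our proof combines the last two ideas to dispense with the chain.

---

## 1.4 The Error Bound by Relabeling

### 1.4.1 The Bound and Its Proof

**Theorem 1.3 (Theorem 1.7 of [1])** *For any tasks $P_{tr},P_{te}$, any class $H$ of measurable binary predictors, and every $h\in H$,*

$$\big|Er^{P_{te}}(h)-Er^{P_{tr}}(h)\big|\le\lambda_{H,P_{tr},P_{te}}+\tfrac12 d_{\Delta(H)}(D_{tr},D_{te}).$$

**Proof:** For any $g\in H$, the function $f(x,\ell)=\mathbf 1[h(x)\ne\ell]-\mathbf 1[h(x)\ne g(x)]$ is $0$ where $g(x)=\ell$ and $\pm1$ elsewhere. Hence

$$
\begin{aligned}
\big|Er^{P_{te}}(h)-Er^{P_{tr}}(h)\big|
&=\Big|(D_{te}-D_{tr})(h\Delta g)+\int f\,\mathrm d(P_{te}-P_{tr})\Big|\\
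&\le\tfrac12 d+\int|f|\,\mathrm d(P_{te}+P_{tr})\;=\;\tfrac12 d+Er^{P_{te}}(g)+Er^{P_{tr}}(g).
\end{aligned}
$$

Take the infimum over $g$. ■

### 1.4.2 Distinguishing Features of the Proof

- **There is one comparison.** The gap is written exactly as a sum of two terms, one for each parameter of the theorem. If the integral is split by domain and by sign, the classical triangle inequalities reappear. The simplification is that they never have to be stated, proved or chained.

- **No triangle inequality for the loss is used.** The estimate needs only that $|f|\le1$ and that $f$ vanishes where $g(x)=\ell$. The latter holds because replacing a label by itself changes nothing. Corollary 1.4 below applies the same argument to losses for which the triangle inequality is false.

- **Both signs come together, and no minimizer is chosen.** The proof in [1] selects a hypothesis attaining $\lambda$, which need not exist (though this is easily repaired), and ends with a symmetry argument. Neither step occurs here.

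- **The form of the bound is explained.** The class $\Delta(H)$ is what error sets become after relabeling. The parameter $\lambda$ is a sum of two errors because $P_{te}+P_{tr}$ dominates $P_{te}-P_{tr}$.

---

## 1.5 General Losses and Shared Mass

Nothing in this section is needed for Theorem 1.3. We now let the labels range over any finite set $\mathcal Y$, and we replace $P_{te}+P_{tr}$ by a smaller dominating measure.

Let $p$ and $q$ be the densities of $P_{te}$ and $P_{tr}$ with respect to $\nu=P_{te}+P_{tr}$. Write $|P_{te}-P_{tr}|$ for the measure with density $|p-q|=p+q-2\min(p,q)$. This is the sum of the two tasks after their shared mass has been removed from each.

**Corollary 1.4 (of the proof)** *Let $h:\mathcal X\to\mathcal Z$ take values in any set $\mathcal Z$. Let $L:\mathcal Z\times\mathcal Y\to[0,1]$ be any loss such that $x\mapsto L(h(x),\ell)$ is measurable for each $\ell$. Then, for every measurable $g:\mathcal X\to\mathcal Y$,*

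$$\Big|\int L(h(x),\ell)\,\mathrm d(P_{te}-P_{tr})\Big|\le\Big|\int L(h(x),g(x))\,\mathrm d(D_{te}-D_{tr})\Big|+|P_{te}-P_{tr}|\{g(x)\ne\ell\}.$$

*In particular, Theorem 1.3 holds with $\lambda$ replaced by*

$$\lambda^\circ=\inf_{g\in H}|P_{te}-P_{tr}|\{g(x)\ne\ell\}\;\le\;\lambda.$$

**Proof:** The function $f(x,\ell)=L(h(x),\ell)-L(h(x),g(x))$ satisfies $|f|\le\mathbf 1[g(x)\ne\ell]$. The two integrals in the statement differ by $\int f\,(p-q)\,\mathrm d\nu$, whose absolute value is therefore at most $\int_{g(x)\ne\ell}|p-q|\,\mathrm d\nu$. For the last claim, use the $0/1$ loss, bound the first term on the right by $\frac12d$, and take the infimum over $g\in H$. Finally, $\lambda^\circ\le\lambda$ because $|p-q|\le p+q$. ■

The parameter $\lambda^\circ$ is zero whenever the two tasks coincide, however noisy their labels. Like $\lambda$, it depends on the target labels, so the bound is still a relative one.

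**Example 1:** Let $\mathcal X=\{a,b,c,e\}$ and $H=\{g,h\}$, where $g\equiv0$ and $h$ is the indicator of $\{a\}$. Fix $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Let $P_{tr}$ be concentrated on $(c,0)$, and let $P_{te}$ give masses $\alpha$, $\beta$ and $1-\alpha-\beta$ to $(a,0)$, $(b,1)$ and $(c,0)$. Then $\frac12d=\alpha$, $\lambda=\beta$, and the gap of $h$ is $\alpha+\beta$. So Theorem 1.3 holds with equality.

Now replace each task by its equal mixture with the uniform distribution on $\{(e,0),(e,1)\}$. The gap becomes $(\alpha+\beta)/2$, while $\frac12d=\alpha/2$, $\lambda=(\beta+1)/2$ and $\lambda^\circ=\beta/2$. Theorem 1.3 now overestimates the gap by $\frac12$, whereas Corollary 1.4 is still exact.
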